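# When Does Robustness Transfer with Accuracy? A Perspective from the Complexity of the Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can keep its accuracy on a new domain and lose its adversarial robustness. We determine for which architectures this can happen. We consider libraries of neurons combined with $\ell_1$-bounded weights, on quantized inputs under $\ell_\infty$ attack, and prove that three properties are equivalent. The first is that a small standard $\mathcal H\Delta\mathcal H$ discrepancy forces the robust margin to transfer, uniformly in the dimension $d$. The second is that $O(\log d)$ samples make the adversarial Rademacher complexity small. The third is that the basic linear programming (LP) relaxation of the attack is exact. For finite libraries, unless $\mathsf P=\mathsf{NP}$, they hold exactly when the attack can be solved in polynomial time. When they fail, two domains can agree on all marginals of order $\Omega(d)$ while the robust accuracy falls from nearly one to zero. We deduce that the adversarial $\mathcal H\Delta\mathcal H$ discrepancy is controlled by the standard one only for additive models. For two-layer ReLU networks on real inputs with enough blank coordinates, we identify it as a transport distance. Finally, we show that LP-certified robustness transfers for every network of bounded fan-in.

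## 1 Introduction

The theory of domain adaptation bounds the risk on a target domain $\mathcal T$ by the risk on a source domain $\mathcal S$, a joint error term and a discrepancy [2, 16]. Deng, Gazagnadou, Hong, Mahdavi and Lyu [9] extended this approach to robust risks through an adversarial discrepancy.

**Definition 1** ([16, 9], with the absolute loss). For a class $\mathcal H$ of real functions, let
$$\ell\circ\mathcal H\Delta\mathcal H=\{x\mapsto|h(x)-h'(x)|\},\qquad \tilde\ell\circ\mathcal H\Delta\mathcal H=\Big\{x\mapsto\max_{\|\delta\|_\infty\le\epsilon}|h(x+\delta)-h'(x+\delta)|\Big\},$$
where $h,h'$ range over $\mathcal H$. The discrepancies $\mathrm{disc}(\mathcal S,\mathcal T)$ and $\mathrm{disc}^{adv}(\mathcal S,\mathcal T)$ are the suprema of $|\mathbb E_{\mathcal S}G-\mathbb E_{\mathcal T}G|$ over $G$ in the first and in the second class.

Deng et al. asked why robustness is harder to transfer than accuracy. They proposed the Rademacher complexity of the second class as the explanation, and compared it with that of the first for linear models. Rademacher complexity, however, measures a sampling error. It vanishes as the sample grows, whereas a loss of robustness between two populations does not. At the population level, they bounded $\mathrm{disc}^{adv}$ for linear models by $\mathrm{disc}$ plus a term of order $\epsilon$, which remains when the domains coincide. This leaves the main question open: *for which architectures must robustness transfer whenever accuracy does?*

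We answer it with a dichotomy. For a finite library of neurons, and assuming $\mathsf P\ne\mathsf{NP}$, **robustness transfers with accuracy if and only if the attack is computationally easy**. The same condition decides whether the adversarial Rademacher complexity is small. So that complexity does detect the failure of transfer, even though the failure is not a sampling error.

A second question follows: *when the standard discrepancy does not control the adversarial one, what does?* For ReLU networks the answer is a distance between the domains defined by couplings.

Our contributions are the following.

- We classify all admissible libraries of neurons by whether robustness transfers (Theorem 1). The classification is unconditional. Either marginals of bounded order determine the mean robust margin to any given accuracy, or marginals of order $\Omega(d)$ do not.
- We show that $\mathrm{disc}$ controls $\mathrm{disc}^{adv}$ if and only if every neuron is additive (Theorem 2).
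- For two-layer ReLU networks, we determine the worst change in mean robust margin up to absolute constants, for every pair of domains with enough blank coordinates (Theorem 3). We also give domains on which accuracy transfers but no learner that sees only the source is robust (Theorem 4).
- We bound the target robust error by the target standard error, the uncertified fraction of the source, and a distance between unlabeled marginals (Theorem 5).

## 2 Related Work

**Robustness transfer.** Besides [9], Wang et al. [19] bound the target robust risk by a worst-case divergence. Sehwag et al. [17] bound the change in average robustness of any classifier by a conditional Wasserstein distance. These results give sufficient conditions for transfer. Theorem 3 shows that a transport condition is necessary, pair by pair, already for norm-bounded networks with one hidden layer. Ding et al. [10] observed empirically that shifts which preserve accuracy can change robustness greatly.

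**Generalization of robust learning.** Yin et al. [21] and Awasthi et al. [1] showed that an $\ell_1$ constraint removes the polynomial dependence on $d$ from the adversarial Rademacher complexity of linear models. Xiao et al. [20] obtain logarithmic dependence for networks whose whole weight matrices have bounded entrywise $\ell_1$ norm. That is a stronger constraint than our bound per neuron. Gollakota et al. [15] connect moment matching with Rademacher complexity in testable learning. Matching moments and error-correcting codes have also been used to study computational aspects of robustness [6, 13].

**Constraint satisfaction.** We rely on the dichotomy of Thapper and Živný [18] for finite-valued constraint satisfaction. The equivalence between tractability and exactness of the LP is theirs. Yoshida [22] showed that the basic LP governs constant-time approximation of bounded-degree instances, and our Lemma 6 follows his idea of solving the LP locally. Chen, Valeriote and Yoshida [8] classify the testability of assignments to a known instance. We also use random parity constraints as in [4], and assignment testers [3, 11, 12]. To our knowledge, these tools have not been connected with domain adaptation before.

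## 3 Problem Setup

Except in Section 5, inputs and perturbations are quantized, as in digital images. Fix integers $1\le\epsilon\le L/2$, put $R=L+\epsilon$, and let
$$\mathcal X=\{-L,\dots,L\},\qquad\mathcal B=\{-\epsilon,\dots,\epsilon\},\qquad\mathcal Z=\{-R,\dots,R\}.$$
A domain is a distribution on $\mathcal X^d$. The adversary replaces $x$ by $x+\delta\in\mathcal Z^d$, where $\delta\in\mathcal B^d$.

**Definition 2** (Libraries and networks). A *neuron* is a function $\varphi:\mathcal Z^r\to\mathbb Q\cap[-1,1]$ for some $r\geq1$. A *library* $\Gamma$ is a set of neurons containing the affine units $\pm z/R$ and $\pm1$. A *network* over $\Gamma$ is a finite sum
$$h(z)=\sum_ja_j\varphi_j(z),\qquad a_j>0,\quad\sum_ja_j\le1,$$
where each $\varphi_j$ is a neuron of $\Gamma$ applied to some coordinates of $z$, possibly repeated. Let $I_j$ be the set of these coordinates. The *fan-in* of $h$ is $\max_j|I_j|$. The class of all networks is $\mathcal H_\Gamma$.

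Signed outer weights correspond to the library $\Gamma^\pm=\Gamma\cup(-\Gamma)$.

**Definition 3.** A library is *admissible* if, for every $\gamma>0$, there is $r(\gamma)$ such that each of its neurons is uniformly within $\gamma$ of a network over $\Gamma$ of fan-in at most $r(\gamma)$.

The same approximation then holds for every network. Finite libraries are admissible. So is any library of Lipschitz ridge neurons with $\ell_1$-bounded weights, and so is the library of all $\ell_1$-bounded ReLU networks of a fixed depth (Lemma 1).

The *robust margin* and its *transfer gap* are
$$F_h(x)=\min_{\|\delta\|_\infty\le\epsilon}h(x+\delta),\qquad\mathrm{gap}_\epsilon(\mathcal S,\mathcal T)=\sup_{h\in\mathcal H}|\mathbb E_{\mathcal S}F_h-\mathbb E_{\mathcal T}F_h|.$$
This is the margin of a positive example. Negative examples are treated in the same way with the library $-\Gamma$.

The basic LP relaxation lets each neuron have its own random perturbation, provided that the neurons agree on the law of each single coordinate.

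**Definition 4.** Let
$$\mathrm{LP}_h(x)=\min\sum_ja_j\,\mathbb E_{\delta\sim\nu_j}\varphi_j(x+\delta).$$
The minimum is over distributions $\nu_j$ on $\mathcal B^{I_j}$ whose marginals satisfy $\nu_{j,i}=\nu_{j',i}$ for all $i\in I_j\cap I_{j'}$. Always $\mathrm{LP}_h\le F_h$. A library is *LP-exact* if equality holds for all its networks and all inputs.

For a sample $\hat{\mathcal D}=\{x_1,\dots,x_n\}$, write $\mathfrak R_{\hat{\mathcal D}}(\mathcal G)=\mathbb E_\sigma\sup_{G\in\mathcal G}\frac1n\sum_i\sigma_iG(x_i)$. Let $\mathrm{TV}_k(\mathcal S,\mathcal T)$ be the largest total variation distance between the marginals of $\mathcal S$ and $\mathcal T$ on a set of at most $k$ coordinates. Unless called absolute, constants may depend on $\Gamma$, $L$ and $\epsilon$. They never depend on $d$.

## 4 Main Results

### 4.1 Robust Margin Setting

**Theorem 1** (Dichotomy for robustness transfer). *Let $\Gamma$ be admissible and $\mathcal H=\mathcal H_\Gamma$. The following are equivalent.*

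*(a) For every $\gamma>0$ there is $\eta>0$ such that, in every dimension, $\mathrm{disc}(\mathcal S,\mathcal T)\le\eta$ implies $\mathrm{gap}_\epsilon(\mathcal S,\mathcal T)\le\gamma$.*

*(b) For every $\gamma>0$ there is $C$ such that every sample of at least $C\log(2d)$ points of $\mathcal X^d$ has $\mathfrak R_{\hat{\mathcal D}}(\{F_h:h\in\mathcal H\})\le\gamma$.*

*(c) $\Gamma$ is LP-exact.*

*If they fail, then computing $F_h(x)$ is NP-hard for a finite sublibrary. Moreover, there is $c>0$ such that the following hold for all large $d$.*

*(i) There are $\mathcal S,\mathcal T$ with $\mathrm{TV}_{cd}(\mathcal S,\mathcal T)=0$ and $\mathrm{disc}(\mathcal S,\mathcal T)=o(1)$, and there is $h\in\mathcal H$, such that*
$$\mathbb P_{\mathcal S}[F_h\ge c]\ge1-e^{-cd},\qquad\mathbb P_{\mathcal T}[h\ge c]\ge1-e^{-cd},\qquad\mathbb P_{\mathcal T}[F_h\le-c]=1.$$

*(ii) Some sample of at least $d^c$ points has $\mathfrak R_{\hat{\mathcal D}}(\{F_h:h\in\mathcal H\})\ge c$.*

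The proof is in Appendix D. For a finite library the LP has polynomial size. So if $\mathsf P\ne\mathsf{NP}$, conditions (a)–(c) are then equivalent to the computability of $F_h(x)$ in polynomial time.

The network in (i) is robust on the source and accurate on the target, yet every target point can be attacked. No test that reads at most $cd$ coordinates detects the shift.

Both sides of the dichotomy contain nonlinear models. Any library of submodular neurons is LP-exact, because the comonotone coupling of given marginals minimizes the expectations of all submodular functions at once. Examples are $|z_1-z_2|/(2R)$ and normalized neurons $-\mathrm{ReLU}(w\cdot z+b)$ with $w\ge0$. On the other hand, no library containing $-|z_1-z_2|/(2R)$ is LP-exact, as a triangle of these neurons at $x=0$ shows. The sign of one neuron can therefore decide whether robustness transfers.

### 4.2 Symmetric Difference Setting

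The class $\mathcal H\Delta\mathcal H$ uses each neuron with both signs, which makes the dichotomy explicit. Call a neuron *additive* if it is a sum of functions of one argument each.

**Theorem 2** (Dichotomy for the adversarial discrepancy). *Let $\Gamma$ be admissible and $\mathcal H=\mathcal H_\Gamma$. The following are equivalent.*

*(a) For every $\gamma>0$ there is $\eta>0$ such that, in every dimension, $\mathrm{disc}\le\eta$ implies $\mathrm{disc}^{adv}\le\gamma$.*

*(b) For every $\gamma>0$ there is $C$ such that every sample of at least $C\log(2d)$ points has $\mathfrak R_{\hat{\mathcal D}}(\tilde\ell\circ\mathcal H\Delta\mathcal H)\le\gamma$.*

*(c) Every neuron of $\Gamma$ is additive.*

*If they fail, then for some $c>0$ and all large $d$ there are domains with $\mathrm{TV}_{cd}=0$, $\mathrm{disc}=o(1)$ and $\mathrm{disc}^{adv}\ge c$. There is also a sample of at least $d^c$ points with $\mathfrak R_{\hat{\mathcal D}}(\tilde\ell\circ\mathcal H\Delta\mathcal H)\ge c$.*

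The proof is in Appendix D. The linear models studied in [9] thus belong to the only case in which the standard discrepancy controls the adversarial one. One interaction between two inputs separates them, despite the $\ell_1$ constraint.

### 4.3 Technical Novelty

In the lower bounds of [22], the constraint graph is the hidden input. Here one fixed network must serve both domains, and a domain can only move the centers of the perturbation boxes. The reduction must also have bounded total weight, or the margin would vanish after normalization. Lemma 7 meets both requirements, starting from any single gap of the LP. It lets the network check an arbitrary local proof about its input, with the adversary writing the proof. This is why a robust margin can depend on global properties of the data that no clean output sees.

In the positive direction, a coordinate may feed arbitrarily many neurons, so bounded-degree algorithms do not apply directly. Lemma 6 replaces the consistency constraints by an exact penalty. It then runs exponential weights with one sampled neighbor per coordinate.

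## 5 Extension to Neural Networks with ReLU Activation

In this section inputs lie in $[-1,1]^d$, perturbations are real, $0<\epsilon\le1$, and all constants are absolute. We use the two-layer class of [9] with $\ell_1$ constraints, adding biases and allowing any width:
$$\mathcal H=\Big\{z\mapsto\sum_ja_j\mathrm{ReLU}(w_j\cdot z+b_j):\ \|a\|_1\le1,\ \|w_j\|_1+|b_j|\le1\Big\}.$$
Let $[u]_\epsilon$ denote $u$ clipped to $[-\epsilon,\epsilon]$. Minimizing over couplings $(X,X')$ of $\mathcal S$ and $\mathcal T$, define
$$W=\min_{(X,X')}\max_i\mathbb E|X_i-X_i'|,\qquad W_\epsilon=\min_{(X,X')}\ \max_{\|w\|_1+|b|\le1}\mathbb E\big|[w\cdot X+b]_\epsilon-[w\cdot X'+b]_\epsilon\big|.$$
We have $\epsilon W\le W_\epsilon\le W$; for the first inequality take $w=\epsilon e_i$. Write $\mathrm{gap}_0$ for the transfer gap without an adversary.

**Theorem 3** (Robustness transfer is a transport problem). *There are $c,C>0$ with the following property. Let $\mathcal S$ and $\mathcal T$ be supported on $N$ points in total, and append to both at least $CN^C$ coordinates equal to zero. Then*
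$$c\,(\mathrm{gap}_0+W_\epsilon)\le\mathrm{gap}_\epsilon\le\mathrm{gap}_0+W_\epsilon,\qquad c\,\epsilon W\le\mathrm{disc}^{adv}\le2W.$$

The proof is in Appendix E. Each quantity changes by $O(\tau)$ when every point moves by at most $\tau$ in $\ell_\infty$. So the bounds also hold for arbitrary domains, in the limit of many blank coordinates.

For comparison, $\mathrm{gap}_0\le\max_{\|w\|_1\le1}\min_{(X,X')}\mathbb E|w\cdot(X-X')|$. The adversary exchanges the maximum and the minimum. The clean margin transfers if each neuron has a good coupling, but the robust margin needs one coupling that is good for all neurons.

The results so far concern the worst network of a class. The next one shows that a careful choice of classifier does not remove the problem. Let $\mathcal R_{\mathcal T}$ and $\widetilde{\mathcal R}_{\mathcal T}$ denote the standard and robust classification errors.

**Theorem 4** (No source-only learner is robust). *Let $\epsilon\le1/10$ and let $d$ be large. There are domains $\mathcal S,\mathcal T_1,\mathcal T_2$ with a common labeling function such that:*

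*(i) their standard discrepancies are $O(d^{-1/4})$, and so are the differences between the standard risks of any $h\in\mathcal H$ under any 1-Lipschitz loss;*

*(ii) for each $i$, some $h_i\in\mathcal H$ has robust margin at least $\epsilon/3000$, with probability $1-e^{-\Omega(d)}$, on both $\mathcal S$ and $\mathcal T_i$;*

*(iii) every $f:\mathbb R^d\to\{\pm1\}$ has $\widetilde{\mathcal R}_{\mathcal T_1}(f)+\widetilde{\mathcal R}_{\mathcal T_2}(f)\ge1/2$.*

The proof is in Appendix E. A learner that knows $\mathcal S$ exactly, and sees no target data, has expected robust error at least $1/4$ on one of the targets.

## 6 Certification Helps Robustness Transfer

Even when a library is not LP-exact, the part of its robustness that the LP certifies does transfer. Return to quantized inputs, and put $\mathrm{cert}_h=\max(\mathrm{LP}_h,\mathrm{LP}_{-h})$. If $\mathrm{cert}_h(x)>0$, no perturbation changes the sign of $h$ at $x$.

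**Theorem 5.** *Let $h$ be a network of fan-in at most $r$ over any library, and let $0<\gamma<1$. For all domains and all target labelings,*
$$\widetilde{\mathcal R}_{\mathcal T}(h)\le\mathcal R_{\mathcal T}(h)+\mathbb P_{\mathcal S}[\mathrm{cert}_h\le\gamma]+\mathrm{TV}_k(\mathcal S,\mathcal T)+\gamma,$$
*where $\log k=Cr^3\log(r+1)\log(2\epsilon+1)/\gamma^2$ and $C$ is absolute.*

The proof is in Appendix B. The first term is the subject of standard domain adaptation. The second is computed on unlabeled source data. The third is at most $2|\mathcal X|^{2k}\,\mathrm{disc}(\mathcal S,\mathcal T)$ by Lemma 3. No term requires an attack on the target, and $k$ depends on neither the dimension nor the width.

## 7 Conclusion

For admissible libraries, transfer of robustness, small adversarial Rademacher complexity and exactness of the LP are one property. For ReLU networks, which lack it, transfer is governed by couplings of the two domains.

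The results have three limitations. They are worst-case statements and do not describe the networks found by a particular training method. The dichotomy is proved for quantized inputs, with constants that depend on the quantization. Finally, for a finite library our proof gives an $\eta$ in Theorem 1(a) that is doubly exponentially small in $1/\gamma^2$, and we do not know the best dependence.

## A Useful Lemmas

### A.1 Cited results

A *language* $\Lambda$ is a finite set of rational-valued functions on powers of a finite set $D$. An *instance* is a nonnegative combination of these functions applied to variables. Its basic LP is defined as in Definition 4.

**Theorem A** ([18, Theorem 6 and Lemma 3]). *Suppose that the basic LP is not exact on some instance of $\Lambda$. Then there is $D'\subseteq D$ with two properties.*

1. *Every instance has the same minimum over $D'$ as over $D$.*
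2. *There are distinct $a,b\in D'$ and an instance, in which arguments may be fixed to values in $D'$, such that minimizing over $D'$ in all but two variables gives a function on $D'\times D'$ whose minimizers are exactly $(a,b)$ and $(b,a)$.*

The weights in [18] are rational. Exactness and property 1 extend to real weights by continuity.

**Theorem B** (Assignment testers [11]; see also [14]). *There are absolute $r_0$ and $\rho>0$ with the following property. For every satisfiable Boolean circuit there is a list of polynomially many constraints, each on at most $r_0$ of the input bits $\omega$ and auxiliary bits $t$. If $\omega$ is accepted, some $t$ satisfies all constraints. For all $\omega$ and $t$, the fraction of violated constraints is at least $\rho$ times the relative Hamming distance from $\omega$ to the accepted set.*

Here the constant alphabet of [11] is encoded in bits.

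**Theorem C** ([7, Theorem 2.2]). *Exponential weights on $K$ actions, started from the uniform distribution with a suitable fixed rate, has regret at most $G\sqrt{2N\ln K}$ on every sequence of $N$ loss vectors in $[-G,G]^K$.*

### A.2 Basic lemmas

**Lemma 1.** *Together with the affine units, each of the following is admissible:*

1. *any set of neurons $\psi(w\cdot z/R)$ with $\psi$ 1-Lipschitz and $\|w\|_1\le1$;*
2. *all ReLU networks of a fixed depth on $z/R$, with rational weights satisfying $\|w\|_1+|b|\le1$ at every unit.*

*Proof.* Both parts use Maurey's sampling argument.

(1) Let $\tau=\gamma^2/2$. Put each argument with $|w_i|\ge\tau$ in its own group. Pack the others into groups of constant sign and total weight less than $2\tau$, so that all but two groups have weight at least $\tau$. There are at most $1/\tau+2$ groups.

In each group choose one coordinate, with probability proportional to $|w_i|$, and feed it to all arguments of the group. The preactivation remains unbiased, and its variance is at most $2\tau=\gamma^2$. The average of these rewired copies of the neuron is the required network.

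(2) From the output downward, replace each weighted sum by an unbiased average of $m$ terms sampled according to $|w_i|$. At depth $q$, the result is a neuron of the library that reads at most $m^q$ coordinates. By induction, its expected error at each input is at most $q/\sqrt m$. Average over the samples. ∎

Call a family $\mathcal G$ of functions on the sets $\mathcal X^d$ *local* if, for every $\gamma>0$, there are $k$ and $K$ with the following property. For each $G\in\mathcal G$ there is a random function $Y$, bounded by $K$ in absolute value, such that every realization depends on at most $k$ coordinates and $\mathbb E|Y(x)-G(x)|\le\gamma$ for all $x$.

**Lemma 2.** *A fixed Lipschitz function of two local families is local. If $\Gamma$ is admissible, then $\mathcal H=\mathcal H_\Gamma$ and $\ell\circ\mathcal H\Delta\mathcal H$ are local. For a local family, with $\gamma,k,K$ as above,*
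$$|\mathbb E_{\mathcal S}G-\mathbb E_{\mathcal T}G|\le2\gamma+2K\,\mathrm{TV}_k(\mathcal S,\mathcal T),\qquad\mathfrak R_{\hat{\mathcal D}}(\mathcal G)\le\gamma+K\sqrt{\frac{2(k\ln d+|\mathcal X|^k\ln2)}n}.$$

*Proof.* For the first claim, apply the Lipschitz function to the two estimators. For the second, approximate $h$ by a network of bounded fan-in and average $m$ terms sampled with probabilities $a_j$. This adds an expected error of at most $1/\sqrt m$.

Each realization of $Y$ has $|\mathbb E_{\mathcal S}Y-\mathbb E_{\mathcal T}Y|\le2K\,\mathrm{TV}_k$, which gives the first inequality. The function $\mathbb EY$ is within $\gamma$ of $G$. It lies in the convex hull of the $\pm K$-valued functions of at most $k$ coordinates. There are at most $d^k2^{|\mathcal X|^k}$ of these, so Massart's lemma gives the second inequality. ∎

**Lemma 3.** *For every library, $\mathrm{TV}_k\le2|\mathcal X|^{2k}\,\mathrm{disc}$.*

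*Proof.* We may assume $k\le d$. Fix coordinates $i_1,\dots,i_k$ and put $Q=|\mathcal X|^k$. The map $u(x)=\sum_l|\mathcal X|^{l-1}x_{i_l}$ is a bijection from $\mathcal X^k$ to the integers of absolute value at most $(Q-1)/2$.

For $|\tau|\le Q$, the function $(u-\tau)/(2Q)$ is a network of affine units, because $R(Q-1)/(2L)\le Q$. Comparing it with the zero network shows that the means of $|u-\tau|$ under the two domains differ by at most $2Q\,\mathrm{disc}$. For integer $\tau$,
$$\mathbf 1[u=\tau]=\tfrac12|u-\tau-1|+\tfrac12|u-\tau+1|-|u-\tau|.$$
So each of the $Q$ point probabilities differs by at most $4Q\,\mathrm{disc}$. ∎

**Lemma 4.** *For every $n$ there is a map $A:\{\pm1\}^n\to\{\pm1\}^{16n}$, each of whose coordinates is a product of four inputs, with two properties.*

1. *For uniform $t$, any $\lfloor n/2100\rfloor$ coordinates of $A(t)$ are independent and uniform.*
2. *With probability at least $1-e^{-n}$, a uniform string differs from every $A(t)$ in at least a quarter of its coordinates.*

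*Proof.* Choose all indices independently and uniformly, allowing repetitions. The product of $l$ given coordinates of $A(t)$ has mean zero unless every index occurs an even number of times. That event has probability at most $(4l-1)!!\,n^{-2l}\le(4l/n)^{2l}$. A union bound gives property 1, since
$$\sum_{1\le l\le n/2100}\binom{16n}l\Big(\frac{4l}n\Big)^{2l}\le\sum_{1\le l\le n/2100}\Big(\frac{256el}n\Big)^l\le\sum_{l\ge1}3^{-l}<1.$$
By Hoeffding's inequality, property 2 fails with probability at most $2^ne^{-2n}\le e^{-n}$. ∎

A *verifier* of arity $r$ is a sum $V=\sum_jb_j\chi_j$, where $b_j\ge0$ and each $\chi_j$ is a $\{0,1\}$-valued function of at most $r$ bits. Its *weight* is $\sum_jb_j$.

**Lemma 5.** *Let $\mathcal C\subseteq\{0,1\}^n$ be nonempty and let $\mu\in\mathbb R_{\ge0}^n$. There is a verifier $V(\omega,t)$ of arity $r_0$ and weight at most $2\|\mu\|_1/\rho$, with $\mathrm{poly}(n,|\mathcal C|)$ terms, such that $\min_tV(\omega,t)=0$ for $\omega\in\mathcal C$, and always*
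$$V(\omega,t)\ge\min_{\omega'\in\mathcal C}\sum_i\mu_i|\omega_i-\omega_i'|.$$

*Proof.* By scaling, assume $\|\mu\|_1=1$. Repeat bit $i$ exactly $\lfloor n\mu_i\rfloor+1$ times. The new length is at most $2n$, so the relative distance between two repeated strings is at least half their $\mu$-weighted distance. A circuit of size $O(n|\mathcal C|)$ accepts exactly the repeated strings of $\mathcal C$. Apply Theorem B, identify the copies of each bit, and multiply the fraction of violated constraints by $2/\rho$. ∎

## B The LP Value Is Local

**Lemma 6.** *Let $h$ have fan-in at most $r$, and let $N=\lceil2r(2r+1)^2\ln(2\epsilon+1)/\gamma^2\rceil$. There is a random function $Y:\mathcal X^d\to[-1,2r+1]$, each realization of which depends on at most $(r+1)^{N+1}$ coordinates, such that*
$$\mathrm{LP}_h(x)\le\mathbb EY(x)\le\mathrm{LP}_h(x)+\gamma\quad\text{for all }x.$$

*Proof.* **An exact penalty.** Put $A_i=\sum_{j:i\in I_j}a_j$. For arbitrary distributions $\nu_j$ on $\mathcal B^{I_j}$, define the convex function
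$$Q_x(\nu)=\sum_ja_j\Big(\mathbb E_{\delta\sim\nu_j}\varphi_j(x+\delta)+\sum_{i\in I_j}\ \sum_{j':i\in I_{j'}}\frac{a_{j'}}{A_i}\|\nu_{j,i}-\nu_{j',i}\|_1\Big).$$
We claim that $\min Q_x=\mathrm{LP}_h(x)$. Feasible points have zero penalty, so $\min Q_x\le\mathrm{LP}_h(x)$.

Conversely, given $\nu$, let $p_i=\sum_{j':i\in I_{j'}}a_{j'}\nu_{j',i}/A_i$. Draw $\delta\sim\nu_j$ and pass each $\delta_i$ through a maximal coupling of $\nu_{j,i}$ with $p_i$. The new laws are feasible. The vector $\delta$ changes with probability at most $\frac12\sum_{i\in I_j}\|\nu_{j,i}-p_i\|_1$, and $\varphi_j$ then changes by at most $2$. By convexity of the norm, the increase in cost is at most the penalty. This proves the claim.

**The algorithm.** For each round $t\le N$ and each coordinate $i$ that is read, draw a neuron $J_{t,i}$ reading $i$, with probabilities $a_{j'}/A_i$. The draws are independent and do not depend on $x$. Each neuron $j$ runs exponential weights on $\mathcal B^{I_j}$. It plays $\nu_j^t$ and receives the loss
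$$g_j^t(\delta)=\varphi_j(x+\delta)+2\sum_{i\in I_j}\operatorname{sgn}\big(\nu^t_{j,i}(\delta_i)-\nu^t_{J_{t,i},i}(\delta_i)\big),$$
where $\operatorname{sgn}0=0$. Note that $|g_j^t|\le2r+1$.

The penalty weights $a_ja_{j'}/A_i$ are symmetric in $j,j'$. Hence, given the earlier rounds, the expectation of $(a_jg_j^t)_j$ is a subgradient of $Q_x$ at $\nu^t$. For a minimizer $\nu^*$, convexity and Theorem C give
$$0\le\frac1N\sum_t\mathbb EQ_x(\nu^t)-\mathrm{LP}_h(x)\le\sum_j\frac{a_j}N\,\mathbb E\sum_t\langle g_j^t,\nu_j^t-\nu_j^*\rangle\le(2r+1)\sqrt{\frac{2r\ln(2\epsilon+1)}N}\le\gamma.$$

**The estimator.** Choose $t$ uniformly and choose $j$ with probability $a_j$. Put
$$Y(x)=\mathbb E_{\delta\sim\nu_j^t}\varphi_j(x+\delta)+\sum_{i\in I_j}\|\nu^t_{j,i}-\nu^t_{J_{t,i},i}\|_1.$$
With the remaining probability $1-\sum_ja_j$, put $Y=0$. Since $J_{t,i}$ is independent of $\nu^t$, we have $\mathbb EY(x)=\frac1N\sum_t\mathbb EQ_x(\nu^t)$.

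Now fix all random choices, and define
$$D_j^1=I_j,\qquad D_j^{t+1}=D_j^t\cup\bigcup_{i\in I_j}D^t_{J_{t,i}}.$$
By induction, $\nu_j^1,\dots,\nu_j^t$ depend only on the coordinates of $x$ in $D_j^t$, and $|D_j^t|\le r(r+1)^{t-1}$. The estimator depends only on the coordinates in $D_j^{t+1}$. ∎

Averaging independent copies of $Y$ shows that the functions $\mathrm{LP}_h$, for $h$ of fan-in at most $r$, form a local family.

**Proof of Theorem 5.** Apply Lemma 6, with accuracy $\gamma/4$, to $h$ and to $-h$. Average $O(r^2\gamma^{-2}\log(8/\gamma))$ copies of each estimator, and let $Z$ be the larger average. Each realization of $Z$ reads at most $k$ coordinates. By Hoeffding's inequality, for every $x$ we have $|Z(x)-\mathrm{cert}_h(x)|\le\gamma/2$ except with probability $\gamma/2$. Therefore
$$\begin{aligned}\mathbb P_{\mathcal T}[\mathrm{cert}_h\le0]&\le\mathbb P_{\mathcal T}[Z\le\gamma/2]+\gamma/2\\&\le\mathbb P_{\mathcal S}[Z\le\gamma/2]+\mathrm{TV}_k+\gamma/2\\&\le\mathbb P_{\mathcal S}[\mathrm{cert}_h\le\gamma]+\mathrm{TV}_k+\gamma.\end{aligned}$$
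A correctly classified point with $\mathrm{cert}_h>0$ is robustly correct, and the theorem follows. ∎

## C A Gap in the LP Lets Networks Simulate Verifiers

**Lemma 7.** *Suppose that $\Gamma$ is not LP-exact, and fix $r$. There are $c_0,C_0>0$ and a finite sublibrary $\Gamma_0$ with the following property.*

*For all $k\ge0$, $M\ge1$ and $d\ge C_0(k+M)$, there is a map $\mathrm{enc}:\{0,1\}^k\to\mathcal X^d$, each coordinate of which depends on at most one bit. For every verifier $V(s,t)$ of arity $r$ and weight at most $1$, with at most $M$ terms, there is a network $h$ over $\Gamma_0$ such that*
$$F_h(\mathrm{enc}(s))=c_0\min_tV(s,t)\quad\text{for all }s\in\{0,1\}^k.$$
*For rational weights, the construction takes polynomial time.*

*Proof.* **Step 1: a language with a gap.** Take a network $h^*$ and an input $x^*$ with $\mathrm{LP}_{h^*}(x^*)<F_{h^*}(x^*)$. Let $\Gamma_0$ consist of the neurons of $h^*$ and the affine units.

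Let $D$ be the set of maps $u:\mathcal X\to\mathcal B$. For each $q$-ary $\varphi\in\Gamma_0$ and each $\lambda\in\mathcal X^q$, consider
$$(u_1,\dots,u_q)\mapsto\varphi\big(\lambda_1+u_1(\lambda_1),\dots,\lambda_q+u_q(\lambda_q)\big).\tag{1}$$
Let $\Lambda$ consist of these functions and all functions obtained from them by fixing arguments.

The function $h^*\big((x_i^*+u_i(x_i^*))_i\big)$ is an instance of $\Lambda$ with minimum $F_{h^*}(x^*)$. Constant maps embed $\mathcal B$ in $D$, so the basic LP of this instance has value at most $\mathrm{LP}_{h^*}(x^*)$. Theorem A therefore applies.

Name its two elements $0,1\in D'$, and let $\xi$ be its binary function, shifted to have minimum zero. Thus $\xi\ge0$ vanishes exactly at $(0,1)$ and $(1,0)$.

**Step 2: writing the verifier in this language.** We use two standard identities of pseudo-Boolean optimization [5]. For bit vectors $y,y'$ and bits $u,v$,
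$$-\mathbf 1[y=y']=\min_{w\in\{0,1\}}w\,(\|y-y'\|_1-1),\qquad-uv=\min_{w\in\{0,1\}}(1-w)(1-u-v).$$
Write each term of $V$ as $\chi(y)=1-\sum_{y':\chi(y')=0}\mathbf 1[y=y']$. For fixed $y'$, the distance $\|y-y'\|_1$ is affine in $y$. So the first identity makes the term quadratic, using fresh variables. The second identity then removes all negative quadratic coefficients.

Up to an additive constant, $\min_tV(s,t)$ is therefore a minimum, over auxiliary bits, of a nonnegative combination of terms $uv$, $u$ and $1-u$. There are $O(M)$ terms, of total weight $O(1)$.

Put $\alpha=\xi(0,0)>0$ and $\beta=\xi(1,1)>0$. On bits,
$$\beta u=\xi(u,1),\qquad\alpha(1-u)=\xi(u,0),\qquad(\alpha+\beta)uv=\xi(u,v)+\alpha u+\alpha v-\alpha.$$
So we may assume that every term is a copy of $\xi$, possibly with a fixed argument.

The function $\theta(u)=\min_{v\in D'}\xi(u,v)$ vanishes exactly on $\{0,1\}$. Replace each copy of $\xi(u,v)$ by $\xi(u,v)+K\theta(u)+K\theta(v)$. Choose the constant $K$ so that this is at least $\max\xi$ whenever an argument lies outside $\{0,1\}$. Resetting all such variables to $0$ then increases no term. Hence the auxiliary variables may range over $D'$ without changing the minimum.

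Expand every $\xi$ and $\theta$ into its defining instance, with fresh variables. We obtain an instance $\mathcal I(s,\cdot)$ of $\Lambda$, with $O(M)$ auxiliary variables and total weight $O(1)$, whose minimum over $D'$ is $\min_tV(s,t)$ plus a constant independent of $s$.

For each fixed $s$, this is again an instance of $\Lambda$, because $\Lambda$ is closed under fixing arguments. By Theorem A(1), its minimum over $D$ is the same.

**Step 3: realizing the instance as an attack.** A *tile* is a block of coordinates indexed by $\lambda\in\mathcal X$. It *holds* $u\in D$ if its perturbed values are $z_\lambda=\lambda+u(\lambda)$. We use two kinds of tile.

- A *free* tile has clean values $x_\lambda=\lambda$. Its perturbations correspond exactly to the elements of $D$.
- A tile *pinned to* $u$ has clean values $x_\lambda=\lambda+u(\lambda)-\kappa_\lambda\epsilon$, where $\kappa_\lambda=1$ for $\lambda\ge0$ and $\kappa_\lambda=-1$ otherwise. These values lie in $\mathcal X$ because $2\epsilon\le L$. The tile holds $u$ when each coordinate is perturbed by $\kappa_\lambda\epsilon$.

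The input $\mathrm{enc}(s)$ consists of $O(M)$ free tiles, one tile pinned to each element of $D$, and one tile pinned to each $s_i\in\{0,1\}\subseteq D$. It also has, for each $i$, an extra coordinate whose clean value is the integer $s_i$. The remaining coordinates are zero. This map does not depend on $V$.

Give each auxiliary variable a free tile. By (1), each term of $\mathcal I$ is a neuron of $\Gamma_0$ that reads one coordinate from the tile of each argument.

For every pinned coordinate, add the term $-2w\kappa_\lambda z_\lambda$, where $w$ is the total weight of the terms of $\mathcal I$ that read it. Suppose that this coordinate is not at the endpoint $x_\lambda+\kappa_\lambda\epsilon$. Moving it there lowers the new term by at least $2w$ and raises the other terms by at most $2w$. So some optimal attack makes every pinned tile hold its intended value.

The resulting sum $h_0$ has total weight $O(1)$, and
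$$F_{h_0}(\mathrm{enc}(s))=\min_tV(s,t)+\alpha_0+\sum_i\alpha_is_i.$$
The coefficients $\alpha_i$, $i\geq1$, come from the pinning terms, so $\sum_{i\ge1}|\alpha_i|=O(1)$.

Add $-\alpha_iz$ on the $i$th extra coordinate. Its minimum is $-\alpha_is_i-|\alpha_i|\epsilon$, so only an additive constant remains. That constant is $O(1)$, since the total weight and $V$ are bounded. Cancel it with a constant unit. Finally, multiply by a rational $c_0>0$ small enough that the total weight is at most $1$ for every $V$. ∎

## D Proofs of the Dichotomies

**Proof of Theorem 1.** *Suppose that $\Gamma$ is LP-exact.* Every network $h$ is uniformly within $\gamma$ of a network $h'$ of fan-in at most $r(\gamma)$. Then $F_h$ is within $\gamma$ of $F_{h'}=\mathrm{LP}_{h'}$. By Lemma 6, the family $\{F_h\}$ is local. Lemmas 2 and 3 give (a) and (b).

*Suppose that $\Gamma$ is not LP-exact.* We prove NP-hardness, (i) and (ii). The last two contradict (a) and (b), which completes the equivalence.

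For NP-hardness, apply Lemma 7 with $k=0$ and with $V(t)$ the fraction of uncut edges of a graph.

For (i), identify signs with bits and take the map $A$ of Lemma 4, with $n=\lfloor d/(32C_0)\rfloor$. Let $V(s,t)$ be the fraction of coordinates where $s$ and $A(t)$ differ. This is a verifier of arity $5$. Let $h_1$ be its network from Lemma 7, and put $h=(h_1-c_0/8)/2$.

Let $\mathcal S$ be the law of $\mathrm{enc}(s)$ and $\mathcal T$ the law of $\mathrm{enc}(A(t))$, for uniform $s$ and $t$. Then $\mathrm{TV}_k=0$ for $k=\lfloor n/2100\rfloor$. As $k\to\infty$ with $d$, Lemma 2 gives $\mathrm{disc}=o(1)$. On $\mathcal T$ we always have $F_h=-c_0/16$. On $\mathcal S$ we have $h\ge F_h\ge c_0/16$ with probability at least $1-e^{-n}$.

The fan-in of $h$ is at most a constant $q$. Average $\lfloor k/q\rfloor$ independently sampled terms of $h$. This average has the same law under both domains. By Hoeffding's inequality, it is within $c_0/64$ of $h$ except with probability $e^{-\Omega(d)}$. Hence $\mathbb P_{\mathcal T}[h\ge c_0/32]\ge1-e^{-\Omega(d)}$, which proves (i).

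For (ii), let $N$ be a power of two, and let $s^1,\dots,s^N\in\{0,1\}^N$ be the words of the Hadamard code. Their pairwise relative distances are $1/2$. Given signs $\sigma$, apply Lemma 5 to $\mathcal C=\{s^i:\sigma_i=-1\}$, with uniform $\mu$ of total mass $\rho/2$. The verifier has weight at most $1$. Its minimum over $t$ is zero on $\mathcal C$ and at least $\rho/4$ on the other words. If $\mathcal C$ is empty, use the constant verifier $\rho/4$.

All these verifiers have $\mathrm{poly}(N)$ terms. So Lemma 7 realizes them with one encoding, for some $N=d^{\Omega(1)}$. On the sample $\{\mathrm{enc}(s^i)\}$, the Rademacher complexity is at least
$$\frac{c_0\rho}4\cdot\frac{\mathbb E\,|\{i:\sigma_i=1\}|}N=\frac{c_0\rho}8.\qquad∎$$

**Proof of Theorem 2.** The library $\Gamma^\pm$ is admissible.

*Suppose that all neurons are additive.* For a network over $\Gamma^\pm$, the LP objective at a feasible point equals the expected output under the product of the marginals. So $\Gamma^\pm$ is LP-exact, and its robust margins are local. For $h,h'\in\mathcal H_\Gamma$, put $g=(h-h')/2\in\mathcal H_{\Gamma^\pm}$. Then
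$$\max_\delta|h(x+\delta)-h'(x+\delta)|=2\max(-F_g(x),-F_{-g}(x)).$$
So $\tilde\ell\circ\mathcal H\Delta\mathcal H$ is local, and Lemmas 2 and 3 give (a) and (b).

*Suppose that $\varphi\in\Gamma$ is not additive.* Then for some $z$ and $i\ne j$,
$$\varphi(z)+\varphi(z+e_i+e_j)\ne\varphi(z+e_i)+\varphi(z+e_j).$$
Since $\epsilon\ge1$, these four points lie in one perturbation box. Consider the network $\frac12\varphi+\frac12(-\varphi)$, which is identically zero. Give one neuron the uniform law on one diagonal of the square, and give the other the uniform law on the other diagonal. The marginals agree, and one of the two assignments has negative cost. So $\Gamma^\pm$ is not LP-exact.

For any $g\in\mathcal H_{\Gamma^\pm}$, we can write $(g-1)/2=h-h'$ with $h,h'\in\mathcal H_\Gamma$. As $g\le1$, the adversarial loss of this pair is $(1-F_g)/2$. Parts (i) and (ii) of Theorem 1, applied to $\Gamma^\pm$, now give the stated lower bounds. Hence (a) and (b) fail. ∎

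## E Proofs for ReLU Networks

The *norm* of $\sum_ja_j\mathrm{ReLU}(w_j\cdot z+b_j)$ is $\sum_j|a_j|(\|w_j\|_1+|b_j|)$. By homogeneity, $\mathcal H$ consists of the networks of norm at most $1$. The Lipschitz constants of a network in its separate coordinates sum to at most its norm.

**Lemma 8.** *Let $g(x,\beta)$ be a ReLU network of norm at most $B$, where $\beta$ occupies the blank coordinates. Put $G(x)=\min_{\beta\in\{\pm\epsilon\}^m}g(x,\beta)$. Then $|\mathbb E_{\mathcal S}G-\mathbb E_{\mathcal T}G|\le4B\,\mathrm{gap}_\epsilon$.*

*Proof.* Let $p_i$ and $q_l$ be the Lipschitz constants of $g$ in $x_i$ and $\beta_l$. For $\kappa=\pm1$, define
$$h_\kappa(z,\beta)=g(z-\kappa\epsilon\mathbf 1,\beta)-\kappa\,p\cdot z-\sum_lq_l|\beta_l|.$$
This network has norm at most $4B$. Within the box around $(x,0)$, moving $z_i$ to $x_i+\kappa\epsilon$ does not increase $h_\kappa$. Neither does moving $\beta_l$ to a nearest endpoint. Hence
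$$F_{h_\kappa}(x,0)=G(x)-\kappa\,p\cdot x-\epsilon(\|p\|_1+\|q\|_1).$$
Averaging over the two signs cancels the linear term and proves the lemma. ∎

**Proof of Theorem 3.** *Upper bounds.* For $|v|\le\epsilon$, the function $u\mapsto\mathrm{ReLU}(u+v)-\mathrm{ReLU}(u)$ is 1-Lipschitz, and it is constant on each side of $[-\epsilon,\epsilon]$. Taking $v=w_j\cdot\delta$, we get for every $h\in\mathcal H$
$$|(F_h-h)(x)-(F_h-h)(x')|\le\sum_j|a_j|\,\big|[w_j\cdot x+b_j]_\epsilon-[w_j\cdot x'+b_j]_\epsilon\big|.$$
Integrating against an optimal coupling gives $\mathrm{gap}_\epsilon\le\mathrm{gap}_0+W_\epsilon$. Each function in $\tilde\ell\circ\mathcal H\Delta\mathcal H$ has coordinate Lipschitz constants summing to at most $2$. So $\mathrm{disc}^{adv}\le2W$.

*Duality.* Let $P$ be the union of the supports. The minimax theorem and Carathéodory's theorem in $\mathbb R^{P\times P}$ give a probability vector $(\pi_j)_{1\le j\le J}$, with $J\le N^2+1$, and functions $f_j(x)=[w_j\cdot x+b_j]_\epsilon$, such that $W_\epsilon$ is the optimal transport cost for the pseudometric
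$$\varrho(x,y)=\sum_{j\ge1}\pi_j|f_j(x)-f_j(y)|.$$
By Kantorovich duality, some $G:P\to\mathbb R$ is 1-Lipschitz for $\varrho$ and satisfies $\mathbb E_{\mathcal S}G-\mathbb E_{\mathcal T}G=W_\epsilon$. As $\varrho\le2\epsilon$, we may assume $|G|\le\epsilon$. Put $f_0=G$ and $\pi_0=1$.

*A verifier for $G$.* Each $f_j$ takes at most $N$ values on $P$. Thresholding at these values gives bits $\omega_{jl}(y)$ and weights $\tau_{jl}\ge0$, with $\sum_l\tau_{jl}\le2$, such that $f_j(y)=\Phi_j(\omega(y))$ for $y\in P$, where
$$\Phi_j(\omega)=-\epsilon+\epsilon\sum_l\tau_{jl}\omega_{jl}\in[-\epsilon,\epsilon].$$
Apply Lemma 5 to $\{\omega(y):y\in P\}$ with $\mu_{jl}=\pi_j\tau_{jl}$. Since $\|\mu\|_1\le4$, the verifier $V$ has weight $O(1)$, and it has $\mathrm{poly}(N)$ terms. Define
$$g(x,\omega,t)=\sum_{j\ge1}\pi_j|f_j(x)-\Phi_j(\omega)|+\Phi_0(\omega)+\epsilon V(\omega,t).$$

We claim that $\min_{\omega,t}g(x,\omega,t)=G(x)$ for $x\in P$. The value $G(x)$ is attained at $\omega=\omega(x)$, with $t$ such that $V=0$. For arbitrary $\omega$ and $t$, let $\omega(y)$ be a nearest valid string in the $\mu$-weighted distance. Replacing $\omega$ by $\omega(y)$ changes the first two terms by at most $\epsilon V(\omega,t)$ in total. Therefore $g\ge\varrho(x,y)+G(y)\ge G(x)$.

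*Realization.* Represent each bit $\omega_i$ by $\beta_i=\epsilon(2\omega_i-1)$, and do the same for $t$. Then $\epsilon\omega_i=(\beta_i+\epsilon)/2$, so each $\Phi_j$ is affine in $\beta$ with coefficients of total size $O(1)$. For $|v|\le\epsilon$, and for bit vectors $y,y'$,
$$|[u]_\epsilon-v|=|u-v|-\mathrm{ReLU}(u-\epsilon)-\mathrm{ReLU}(-u-\epsilon),\qquad\epsilon\mathbf 1[y=y']=\mathrm{ReLU}(\epsilon-\epsilon\|y-y'\|_1).$$
Each term of $V$ is a sum of at most $2^{r_0}$ such indicators. So $g$ agrees, for $\beta\in\{\pm\epsilon\}^m$, with a ReLU network of norm $O(1)$, where $m=\mathrm{poly}(N)$.

Lemma 8 now gives $W_\epsilon=O(\mathrm{gap}_\epsilon)$. Applied to the networks $x\mapsto h(x,0)$, it also gives $\mathrm{gap}_0\le4\,\mathrm{gap}_\epsilon$.

Finally, $|h|\le2$ on perturbed inputs. So the pair $(h/2,1)$ has adversarial loss $1-F_h/2$. Thus $\mathrm{disc}^{adv}\ge\mathrm{gap}_\epsilon/2\ge cW_\epsilon\ge c\epsilon W$. ∎

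**Proof of Theorem 4.** Let $n=\lfloor d/34\rfloor$, and take $A$ from Lemma 4. A block is a pair $(u,v)\in\mathbb R^{16n}\times\mathbb R^n$. For uniform sign vectors $s$ and $t$, define three laws on blocks:
$$\mathsf{Written}=(A(t),2\epsilon t),\qquad\mathsf{Open}=(A(t),0),\qquad\mathsf{Null}=(s,0).$$
An input consists of two independent blocks, padded with zeros. Labels are uniform, and the class-conditional laws are as follows.

| Domain | Label $+1$ | Label $-1$ |
|---|---|---|
| $\mathcal S$ | (Written, Null) | (Null, Written) |
| $\mathcal T_1$ | (Written, Open) | (Null, Written) |
| $\mathcal T_2$ | (Written, Null) | (Open, Written) |

In all three domains, the label is $+1$ exactly when the first block has $v\ne0$.

(i) By Lemma 4, the class-conditional marginals on any $\lfloor n/2100\rfloor$ coordinates agree across the domains. Sample $m$ neurons of $h$, and $m$ inputs of each sampled neuron. This estimates $h$ with expected error at most $2/\sqrt m$ and reads at most $m^2$ coordinates. Take the largest $m$ with $2m^2\le\lfloor n/2100\rfloor$. The estimators of any two networks, together with the label, then have the same law on all three domains. Since $m=\Theta(\sqrt d)$, this proves (i).

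(ii) Write $A(t)_e=t_{e_1}t_{e_2}t_{e_3}t_{e_4}$, and define
$$U(u,v)=\frac1{16n}\sum_e\ \sum_{y\in\{\pm1\}^4}\mathrm{ReLU}\Big(\frac1\epsilon\sum_{l=1}^4y_lv_{e_l}-4+y_1y_2y_3y_4\,u_e\Big).$$
The network $\epsilon U$ has norm at most $16(4+5\epsilon)\le72$. On any perturbation of a Written block, the pattern $y_l=t_{e_l}$ contributes at least $1-\epsilon$ for every $e$. So $U\ge0.9$ there.

Since $U$ is convex, its maximum over the box around a Null block $(s,0)$ is attained at a vertex. There $v=\epsilon t$ for a sign vector $t$. Only the pattern $y_l=t_{e_l}$ can contribute, and it contributes at most $1.1\cdot\mathbf 1[A(t)_e=s_e]$. By Lemma 4, this maximum is at most $0.825$ with probability at least $1-e^{-n}$.

Let $h_1=\epsilon(U-0.86)/100$, applied to the first block, and $h_2=-\epsilon(U-0.86)/100$, applied to the second. Both lie in $\mathcal H$ and have the stated margins.

(iii) Couple the positive examples of $\mathcal T_1$ with the negative examples of $\mathcal T_2$ as
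$$\big((A(t),2\epsilon t),(A(t'),0)\big)\qquad\text{and}\qquad\big((A(t),0),(A(t'),2\epsilon t')\big).$$
Both are within $\epsilon$ of $\big((A(t),\epsilon t),(A(t'),\epsilon t')\big)$. So every classifier makes a robust error on at least one of them. Each label has probability $1/2$, which gives (iii). ∎
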